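# RANDOM PEERS ARE A GAUSSIAN CHANNEL: THE EXACT COST OF DECENTRALIZING AN OUTER OPTIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized variants of DiLoCo replace its All-Reduce by an exchange of one vector with $k$ random peers. Many update rules move the average model in the same way, yet leave the workers at very different distances from it. We find the best one among all linear rules shared by the $n$ workers, allowing unlimited memory and time-varying coefficients. For such rules, random peer communication is equivalent to a Gaussian channel with feedback and signal-to-noise ratio $K-1=kn/(n-k-1)$. The least consensus error of a finite-memory outer optimizer equals the causal distortion–rate function of its trajectory at $\frac12\ln K$ nats per round. A rule computed from a small semidefinite program attains it with no extra optimizer state. If the outer optimizer can also be chosen, subject to a mean delay $\tau$, the optimal error is $\exp(-(\pi+o(1))\sqrt{\tau\ln K})$ for time-invariant optimizers and $K^{-(2/3+o(1))\tau}$ in general.

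## 1 INTRODUCTION

Low-communication training of language models alternates between local steps and an outer step. In DiLoCo (Douillard et al., 2024), the outer step averages the displacements of all workers and passes the result to Nesterov momentum. GASLoC (Anonymous, 2026) removes the global average. Each worker sends one vector to one or two freshly sampled peers and runs its own copy of the outer optimizer. The average model still follows the DiLoCo recursion, but the workers no longer agree, and their disagreement affects training (Kong et al., 2021).

The analysis of GASLoC treats momentum on fixed graphs and sets it to zero for random peers, whereas the experiments use the two together. This combination hides a design problem. A worker holds two buffers, a model and a velocity, but sends only one vector. It could send any combination of them, or of its whole history, and use the reply to correct either buffer.

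We therefore ask: *given the outer optimizer that the average must follow, how close together can one message per round keep the workers?* Existing analyses estimate the error of a given rule. To our knowledge, the optimum over rules has not been determined. We determine it by showing that the question is a source coding problem.

We contribute the following.

- We give an error-preserving bijection between decentralized implementations of an outer optimizer and linear feedback codes for its trajectory over a Gaussian channel. It is exact for every number of workers and every horizon.
- We compute the least consensus error of a finite-memory outer optimizer and give a rule that attains it. With one peer, many workers, outer learning rate 0.8 and momentum 0.9, the normalized error is at most 5.3, against 33.4 for GASLoC.
- We determine how much agreement can be gained by applying updates late, with sharp constants in the exponents. Accumulating updates and then gossiping them has the optimal exponent, and no time-invariant form of momentum approaches it.

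## 2 RELATED WORK

**Outer momentum with gossip.** NoLoCo (Kolehmainen et al., 2025) and Factored Gossip DiLoCo (Koneputugodage et al., 2026) also combine random pairs with outer momentum. The latter bounds the consensus error when the outer optimizer is SGD, and reports that synchronizing the optimizer state is not worth its bandwidth. Quasi-global momentum (Lin et al., 2021) and momentum tracking (Huang et al., 2024) are other ways to couple the buffers. Sharma et al. (2026) characterize the mean-square stability of outer momentum on random quadratics. These works study particular rules, while we optimize over rules.

**Consensus under noise.** Xiao et al. (2007) optimize the edge weights of noisy averaging, and Vizuete et al. (2020) study its error on random graphs. Both keep the recursion fixed. Kia et al. (2019) survey filters for tracking a moving average. Control theory has long treated a fading link as additive noise with a fixed signal-to-noise ratio (Elia, 2005; Silva & Pulgar, 2011), including in consensus problems (Wang & Elia, 2012). We use the same second-moment idea. Our additional observation is that prescribing the motion of the average turns the whole network into one encoder and one decoder.

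**Causal source coding.** The causal rate–distortion function goes back to Gorbunov & Pinsker (1973). Its realization over Gaussian channels is studied by Tatikonda et al. (2004) and Derpich & Østergaard (2012). Our program (3) is a version, with rank-one noise, of the program of Tanaka et al. (2017). The covariance recursion of our algorithm is that of filtering with intermittent observations (Sinopoli et al., 2004). We claim no novelty for these tools, and we prove the forms that we need.

**Delayed updates.** Gradient accumulation followed by several gossip rounds is a known method (Lu & De Sa, 2021; Yuan et al., 2022). We prove a matching lower bound for its exponent. Our time-invariant bounds draw on the gain–phase relation of Bode (1945) and on noise shaping in oversampled quantization (Derpich et al., 2008).

## 3 METHOD AND BACKGROUND

**Notation.** Worker $i$ holds a model $x_t^i\in\mathbb R^d$, measured from the common initialization. A bar denotes the average over workers, and $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$. Fix a $k$-regular graph with $1\le k\le n-2$. In round $t\ge1$, its vertices are relabeled by a fresh uniform permutation, and the matrix $W_t$ averages each worker uniformly with its $k$ neighbors. A perfect matching gives the 1-Peer scheme of GASLoC, and a cycle gives its 2-Peer scheme. Permutation invariance and $\operatorname{tr}W_t=\operatorname{tr}W_t^2=n/(k+1)$ yield

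$$\mathbb E[W_t]\Pi=\mathbb E[W_t^2]\Pi=\frac1K\Pi,\qquad K\triangleq\frac{(k+1)(n-1)}{n-k-1}.\tag{1}$$

For $k=1,2$, this is equivalent to Proposition 1 of Anonymous (2026). Note that $K\to k+1$ as $n\to\infty$.

**Outer optimizers.** Let $g_t^i$ be the displacement produced by the local steps of worker $i$ in round $t$, before $W_t$ is drawn. A linear outer optimizer is a lower triangular array $G$, which prescribes $\bar x_t=\sum_{j\le t}G_{t,j}\bar g_j$. It is *time-invariant* if $G_{t,j}=G_{t-j}$, and we then write $G(z)=\sum_jG_jz^j$. Nesterov momentum with learning rate $\eta$ and momentum $\mu$ is

$$G(z)=\frac{\eta(1+\mu-\mu z)}{(1-z)(1-\mu z)}.$$

**Implementations.** In round $t$, worker $i$ sends one vector $s_t^i\in\mathbb R^d$ and obtains $(W_ts_t)^i$. Since it knows its own message, we may equivalently give it the $i$-th entry of

$$r_t\triangleq\frac{KW_ts_t-s_t}{K-1}.$$

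Its message and its model may be any linear combinations of what it has seen so far. The coefficients are deterministic scalars, common to all workers, and may vary with time. Thus

$$s=Ug+Br,\qquad x=Cg+Dr,\tag{2}$$

where $U,C,D$ are lower triangular arrays acting on time and $B$ is strictly lower triangular. The rule *implements* $G$ if $\bar x=G\bar g$ for all inputs. Since $\bar r=\bar s$, this means

$$G=C+DN^{-1}U,\qquad N\triangleq I-B.$$

GASLoC is one implementation. It sends $s_t=x_{t-1}+g_t$ and applies $G$ to $W_ts_t-x_{t-1}$.

**Consensus error.** On a common objective, workers are driven apart by sampling noise. We therefore assume that $\Pi g_t$ has mean zero given the past and that $\frac1n\mathbb E\|\Pi g_t\|^2=1$. Different workers may have different variances. Define

$$E_t=\frac1n\mathbb E\|\Pi x_t\|^2,\qquad \mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t\le T}E_t,$$

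and let $\mathcal E^\star(G)$ be the infimum of $\mathcal E$ over the implementations of $G$. Proposition 3 relates this quantity to training on a nonconvex objective.

### 3.1 RANDOM PEERS AS A CHANNEL

Let $w_1,w_2,\dots$ be independent standard normal variables. The scalar process $X=Gw$ is the trajectory of the outer optimizer driven by white noise. A *linear feedback code* for $X$ is a system

$$v=U'w+B'y,\qquad y_t=v_t-\zeta_t,\qquad \hat X=D'y,$$

where $U',D'$ are lower triangular and $B'$ is strictly lower triangular. The channel noise $\zeta_t$ is centered Gaussian with variance $\operatorname{Var}(v_t)/(K-1)$, independent of $w$ and of earlier noise.

**Proposition 1.** *For every $G$, there is a bijection between implementations of $G$ and linear feedback codes for $X=Gw$ under which $E_t=\mathbb E(X_t-\hat X_t)^2$ for all $t$.*

Although the messages are exact real vectors, $k$ random peers thus act as a channel of capacity about $\frac12\ln(k+1)$. All the buffers of the optimizer must share this capacity.

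### 3.2 THE OPTIMAL IMPLEMENTATION

A *causal reproduction* of $X$ is any square-integrable process $\hat X$ such that $w_{t+1}$ is independent of $(w_{\le t},\hat X_{\le t})$ for every $t$. The causal distortion–rate function $\mathcal D_G(R)$ is the infimum of $\limsup_T\frac1T\sum_{t\le T}\mathbb E(X_t-\hat X_t)^2$ over causal reproductions whose mutual information satisfies $\limsup_T\frac1TI(w_{\le T};\hat X_{\le T})\le R$.

An optimizer with $m$ buffers has the form $S_t=AS_{t-1}+b\bar g_t$ and $\bar x_t=q^\top S_t$, with $S_0=0$ and $A\in\mathbb R^{m\times m}$. We assume that the representation is controllable and observable, that $A$ is invertible with spectral radius 1, and that 1 is an eigenvalue. Nesterov momentum with $0<\mu\le1$ satisfies these assumptions, with

$$A=\begin{pmatrix}1&\mu\\0&\mu\end{pmatrix},\qquad b=\eta\begin{pmatrix}1+\mu\\ \mu\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\end{pmatrix}.$$

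> **Algorithm 1** One outer round at worker $i$, applied to each coordinate
>
> **Input:** optimizer $(A,b,q)$, message weights $c\in\mathbb R^m$, correction weights $\ell\in\mathbb R^m$
> 1. Run the local steps from $x^i$ and obtain the displacement $g^i$.
> 2. Update the buffers: $S^i\leftarrow AS^i+bg^i$.
> 3. Send $s^i=c^\top S^i$ to the sampled peers.
> 4. Correct the buffers: $S^i\leftarrow S^i+\ell\,\big((W_ts)^i-s^i\big)$.
> 5. Set $x^i\leftarrow q^\top S^i$.

**Proposition 2.** *Write $Q(P)=APA^\top+bb^\top$. Under the assumptions above,*

$$\mathcal E^\star(G)=\mathcal D_G\big(\tfrac12\ln K\big)=\min\big\{q^\top Pq:\ 0\prec P\preceq Q(P),\ \det Q(P)\le K\det P\big\}<\infty.\tag{3}$$

*Some minimizer satisfies $Q(P)-P=pp^\top$ with $p\ne0$. With $c=Q(P)^{-1}p$ and $\ell=p/(c^\top p)$, Algorithm 1 implements $G$ and has $E_t\le\mathcal E^\star(G)$ for every $t$.*

Put $a=A^{-1}b$ and $\kappa=K/(\det A)^2-1$. The determinant constraint is equivalent to $\kappa P\succeq aa^\top$, so (3) is a semidefinite program in one $m\times m$ matrix.

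Without momentum, $m=1$ and (3) gives $\eta^2/(K-1)$. Plain gossip attains this value, so no auxiliary memory can improve on it.

The next result shows that $\mathcal E^\star$ is the leading constant of the consensus distance during training, including when local step counts differ.

**Proposition 3.** *Let $f$ be $L$-smooth with bounded gradient. Suppose that stochastic gradients use independent samples, are unbiased, and have variance exactly $\sigma^2$. Let worker $i$ take $H_i$ SGD steps of size $\beta/H_i$ per round, and use the rule of Proposition 2. Then, as $\beta\to0$,*

$$\limsup_{T\to\infty}\frac1{nT}\sum_{t\le T}\mathbb E\|\Pi x_t\|^2=\mathcal E^\star(G)\,\beta^2\sigma^2\,\frac{n-1}{n^2}\sum_{i=1}^n\frac1{H_i}+O(\beta^3).$$

### 3.3 TRADING STALENESS FOR CONSENSUS

Momentum spreads each update over several rounds, which gives gossip more time to mix it. We now optimize this effect over $G$. Call $G$ *averaging* if $0\le G_{t,j}\le G_{t+1,j}\le1$ for $t\ge j$. Its *staleness* is the mean delay before an update is applied,

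$$\limsup_{T\to\infty}\frac1T\sum_{j\le T}\sum_{t\ge j}(1-G_{t,j}).$$

Nesterov momentum with $\eta=1-\mu$ is averaging, with staleness $\mu^2/(1-\mu)$.

Let $\mathcal E_{\rm all}(\tau)$ be the infimum of $\mathcal E^\star(G)$ over averaging optimizers with staleness at most $\tau$. Let $\mathcal E_{\rm inv}(\tau)$ be the infimum over the time-invariant ones. Their memory may be infinite, and their implementations may still vary with time.

**Proposition 4.** *For fixed $K$ and $\tau\to\infty$,*

$$\mathcal E_{\rm inv}(\tau)=\exp\Big(-(\pi+o(1))\sqrt{\tau\ln K}\Big),\qquad \mathcal E_{\rm all}(\tau)=K^{-2\tau/3+O(\ln\tau)}.$$

Reaching error $\varepsilon$ therefore requires staleness asymptotic to $\ln^2(1/\varepsilon)/(\pi^2\ln K)$ with the best time-invariant momentum. Block updates need only $\frac32\ln(1/\varepsilon)/\ln K$, and no schedule improves the constant $\frac32$.

## 4 COMPARISON FOR NESTEROV MOMENTUM

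Table 1 compares four rules whose averages obey the same recursion. Appendix E derives the entries.

Table 1: **Consensus error with one peer.** Values of $\mathcal E$ for $\mu=0.9$ in the many-worker limit $K=2$.

| Rule | Vectors sent | $\eta=0.7$ | $\eta=0.8$ | $\eta=1$ |
|---|---|---|---|---|
| GASLoC | 1 | 9.91 | 33.4 | $\infty$ |
| Gossip the model, keep momentum local | 1 | 7.60 | 9.93 | 15.5 |
| **Optimal rule** | 1 | **≤ 4.06** | **≤ 5.30** | **≤ 8.27** |
| Gossip both buffers | 2 | 3.85 | 5.03 | 7.86 |

**Cost of a single message.** The optimal rule is within 6% of gossiping both buffers, with half the traffic. The excess error of GASLoC arises at large momentum. At $(\eta,\mu)=(0.8,0.6)$, which its authors select for one peer on their smallest model, its error is 2.69 and no implementation goes below 2.26.

**Undamped momentum.** The optimum remains finite at $\mu=1$. For $K=2$ it equals $\frac{316}{27}\eta^2$, attained by $c=(1,\frac43)^\top$ and $\ell=(\frac57,\frac3{14})^\top$. The best message is then the model extrapolated by four thirds of its velocity buffer.

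## 5 CONCLUSION

For shared linear rules, decentralizing an outer optimizer over random peers is the same problem as transmitting its trajectory over a Gaussian channel. This gives the exact least consensus error, a rule attaining it, and sharp exchange rates between staleness and agreement. The lower bounds do not cover nonlinear rules, or coefficients that depend on the worker or on the sampled graphs. The criterion describes training to leading order in the inner step size, and we have not measured the effect of the optimal rule on validation loss.

## REFERENCES

Anonymous. Unifying local communication and local updates for LLM pretraining. Under review, 2026. See also arXiv:2606.11081.

F. Avram. On bilinear forms in Gaussian random variables and Toeplitz matrices. *Probab. Theory Related Fields*, 79, 1988.

H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

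M. S. Derpich and J. Østergaard. Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources. *IEEE Trans. Inf. Theory*, 58, 2012.

M. S. Derpich, E. I. Silva, D. E. Quevedo, and G. C. Goodwin. On optimal perfect reconstruction feedback quantizers. *IEEE Trans. Signal Process.*, 56, 2008.

A. Douillard et al. DiLoCo: Distributed low-communication training of language models. *WANT@ICML*, 2024.

N. Elia. Remote stabilization over fading channels. *Systems & Control Letters*, 54, 2005.

A. K. Gorbunov and M. S. Pinsker. Nonanticipatory and prognostic epsilon entropies and message generation rates. *Probl. Inf. Transm.*, 9, 1973.

K. Huang, S. Pu, and A. Nedić. An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714, 2024.

S. S. Kia et al. Tutorial on dynamic average consensus. *IEEE Control Systems Magazine*, 39, 2019.

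J. Kolehmainen et al. NoLoCo: No-all-reduce low communication training method for large models. arXiv:2506.10911, 2025.

C. H. Koneputugodage et al. Factored Gossip DiLoCo: Reducing blocking communication in DiLoCo. *ICML*, 2026.

L. Kong, T. Lin, A. Koloskova, M. Jaggi, and S. U. Stich. Consensus control for decentralized deep learning. *ICML*, 2021.

T. Lin, S. P. Karimireddy, S. U. Stich, and M. Jaggi. Quasi-global momentum: Accelerating decentralized deep learning on heterogeneous data. *ICML*, 2021.

Y. Lu and C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.

N. Sharma et al. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623, 2026.

E. I. Silva and S. A. Pulgar. Control of LTI plants over erasure channels. *Automatica*, 47, 2011.

B. Sinopoli et al. Kalman filtering with intermittent observations. *IEEE Trans. Autom. Control*, 49, 2004.

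T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter. Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs. *IEEE Trans. Autom. Control*, 62, 2017.

S. Tatikonda, A. Sahai, and S. Mitter. Stochastic linear control over a communication channel. *IEEE Trans. Autom. Control*, 49, 2004.

R. Vizuete, P. Frasca, and E. Panteley. On the influence of noise in randomized consensus algorithms. arXiv:2006.05753, 2020.

J. Wang and N. Elia. Distributed averaging under constraints on information exchange: Emergence of Lévy flights. *IEEE Trans. Autom. Control*, 57, 2012.

L. Xiao, S. Boyd, and S.-J. Kim. Distributed average consensus with least-mean-square deviation. *J. Parallel Distrib. Comput.*, 67, 2007.

K. Yuan et al. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. *NeurIPS*, 2022.

## A PROOF OF PROPOSITION 1

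We use the inner product $\frac1n\mathbb E\sum_i\langle u^i,\tilde u^i\rangle$ on random collections of worker vectors. Put $\xi_t=\Pi r_t$ and $V_t=\frac1n\mathbb E\|\Pi s_t\|^2$. By (1),

$$\mathbb E[KW_t-I]\Pi=0,\qquad \mathbb E[(KW_t-I)^2]\Pi=(K-1)\Pi.$$

Hence $\Pi g_1,\xi_1,\Pi g_2,\xi_2,\dots$ is a martingale difference sequence. Its terms are orthogonal, and $\xi_t$ has squared norm $V_t/(K-1)$. Projecting (2) gives $\Pi s=U\Pi g+B\xi$ and $\Pi x=C\Pi g+D\xi$. Therefore

$$V_t=\sum_{j\le t}U_{t,j}^2+\sum_{j<t}\frac{B_{t,j}^2V_j}{K-1},\qquad E_t=\sum_{j\le t}C_{t,j}^2+\sum_{j\le t}\frac{D_{t,j}^2V_j}{K-1}.\tag{4}$$

Associate with the implementation the code

$$U'=N^{-1}U,\qquad B'=I-N^{-1},\qquad D'=DN^{-1}.$$

This is a bijection, because $N=(I-B')^{-1}$ determines $U$ and $D$, and then $C=G-DN^{-1}U$. The code satisfies $y+\zeta=U'w+B'y$, that is, $y=Uw-N\zeta$. It follows that

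$$v=Uw+B\zeta,\qquad X-\hat X=(G-DN^{-1}U)w+D\zeta=Cw+D\zeta.$$

So $\operatorname{Var}(v_t)$ and $\mathbb E(X_t-\hat X_t)^2$ also obey (4), which determines them by induction. □

We record two consequences.

**Lemma 1 (Information bounds).** *Every linear feedback code satisfies $I(w_{\le T};\hat X_{\le T})\le\frac T2\ln K$. Every implementation satisfies*

$$E_t\ge K^{-(t-j+1)}G_{t,j}^2\qquad(j\le t),\tag{5}$$

$$E_tE_{t'}\ge K^{-(t'-j+1)}\big(G_{t,j}G_{t',j'}-G_{t,j'}G_{t',j}\big)^2\qquad(j<j'\le t<t').\tag{6}$$

*Proof.* Let $J\subseteq\{j,\dots,T\}$ and $J^c=\{1,\dots,T\}\setminus J$. Expand $I(w_J;y_{\le T}\mid w_{J^c})$ by the chain rule. The terms for $y_u$ with $u<j$ vanish. Each other term is at most the differential entropy of $y_u$ minus that of $\zeta_u$, which is $\frac12\ln K$. If $\operatorname{Var}(v_u)=0$, the term is zero. Thus

$$I(w_J;y_{\le T}\mid w_{J^c})\le\tfrac12(T-j+1)\ln K.$$

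Taking $J=\{1,\dots,T\}$ proves the first claim.

In general, this inequality says that $\Sigma=\operatorname{Cov}(w_J\mid y_{\le T},w_{J^c})$ has determinant at least $K^{-(T-j+1)}$. The covariance of the errors $X-\hat X$ at any times up to $T$ dominates $G_0\Sigma G_0^\top$, where $G_0$ is the submatrix of $G$ with these rows and with columns $J$. Taking $J=\{j\}$ and $T=t$ gives (5). Taking $J=\{j,j'\}$ and $T=t'$, and applying Hadamard's inequality, gives (6). □

**Lemma 2 (Filters).** *Let $G(z)$ and $N(z)$ be real power series with $N(0)=1$ and $\|N\|_2^2<K$, where $\|\cdot\|_2$ is the $\ell_2$ norm of the coefficients. Then*

$$\mathcal E^\star(G)\le\frac{\|NG\|_2^2}{K-\|N\|_2^2}.$$

*Proof.* Take $U=I$, $B=I-N$, $C=0$ and $D=NG$. Induction in (4) gives $V_t\le(K-1)/(K-\|N\|_2^2)$. Substitute this into the formula for $E_t$. □

## B PROOF OF PROPOSITION 2

**The feasible set.** Since $Q(P)=A(P+aa^\top)A^\top$, for $P\succ0$ we have

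$$\phi(P)\triangleq\ln\frac{\det Q(P)}{\det P}=\ln(\det A)^2+\ln(1+a^\top P^{-1}a).$$

So $\phi(P)\le\ln K$ is equivalent to $\kappa P\succeq aa^\top$. The last logarithm equals $-\ln(1-a^\top(P+aa^\top)^{-1}a)$, an increasing convex function of a convex function of $P$. Hence $\phi$ is convex. The constraint $P\preceq Q(P)$ is equivalent to

$$A^{-1}PA^{-\top}\preceq P+aa^\top.\tag{7}$$

Let $\mathcal P$ be the closed set defined by (7) and $\kappa P\succeq aa^\top$. If $P\in\mathcal P$ and $Pu=0$, then $a^\top u=0$, and (7) gives $PA^{-\top}u=0$. Iterating shows that $u$ is orthogonal to every $A^{-j}a$, so $u=0$ by controllability. Thus $\mathcal P$ is exactly the feasible set of (3).

Iterating (7) also gives $q^\top A^{-j}P(A^{-j})^\top q\le q^\top Pq+O(1)$ for $j<m$. By observability,

$$\operatorname{tr}P=O(1+q^\top Pq).\tag{8}$$

This bound holds for every $P\succeq0$ that satisfies (7) with a bounded matrix in place of $aa^\top$.

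**Lower bound.** Proposition 1 and Lemma 1 give $\mathcal E^\star(G)\ge\mathcal D_G(\frac12\ln K)$. Consider a causal reproduction with rate at most $\frac12\ln K$ and finite distortion $\delta$. We construct $P\in\mathcal P$ with $q^\top Pq\le\delta$.

Replace $(w,\hat X)$ by the Gaussian process with the same first two moments. This preserves causality and distortion. It does not increase mutual information, since $w$ is Gaussian and the Gaussian law maximizes conditional entropy at fixed covariance.

Let $S_t=AS_{t-1}+bw_t$ and $P_t=\operatorname{Cov}(S_t\mid\hat X_{\le t})$. The distortion at time $t$ is at least $q^\top P_tq$. Finite mutual information and controllability give $P_t\succ0$ for $t\ge m$. By causality,

$$\operatorname{Cov}(S_{t+1}\mid\hat X_{\le t})=Q(P_t)\succeq P_{t+1}.$$

For $m\le t<T$, we therefore have

$$\frac12\ln\frac{\det Q(P_t)}{\det P_{t+1}}=I(S_{t+1};\hat X_{t+1}\mid\hat X_{\le t})\le I(w_{\le T};\hat X_{t+1}\mid\hat X_{\le t}).$$

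The matrix $P_T\preceq\operatorname{Cov}(S_T)$ grows at most polynomially. Summing over $t$ gives

$$\sum_{t=m}^{T-1}\phi(P_t)\le2I(w_{\le T};\hat X_{\le T})+\ln\frac{\det P_T}{\det P_m}\le T\ln K+o(T).$$

Let $\bar P_T$ be the mean of $P_m,\dots,P_{T-1}$. Using the convexity of $\phi$, we obtain

$$\phi(\bar P_T)\le\ln K+o(1),\qquad \bar P_T\preceq Q(\bar P_T)+\frac{P_m}{T-m},\qquad q^\top\bar P_Tq\le\delta+o(1).$$

By (8), these means are bounded. The first inequality reads $(\kappa+o(1))\bar P_T\succeq aa^\top$. Hence any limit point belongs to $\mathcal P$ and has objective at most $\delta$.

**Finiteness.** Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A$, and put

$$N(z)=\prod_{j=1}^m\frac{1-\lambda_jz}{1-\rho\lambda_jz},\qquad 0<\rho<1.$$

Each factor has modulus at most $2/(1+\rho)$ on the unit circle, so $\|N\|_2^2<K$ when $\rho$ is close to 1. The product $NG$ has no pole in the closed unit disk. Lemma 2 gives $\mathcal E^\star(G)<\infty$. By the lower bound, $\mathcal P$ is nonempty. By (8), the minimizers in (3) form a nonempty compact set.

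**Rank one.** Choose a minimizer $P$ of largest trace and write $Q=Q(P)$. If $Q-P$ had rank at least two, its range would contain some $u\ne0$ with $q^\top u=0$. For small $\epsilon>0$,

$$P\preceq P+\epsilon uu^\top\preceq Q\preceq Q(P+\epsilon uu^\top).$$

Then $P+\epsilon uu^\top$ would be a minimizer of larger trace. Hence $Q-P=pp^\top$. If $u\ne0$ satisfies $u^\top A=u^\top$, then $u^\top(Q-P)u=(u^\top b)^2>0$ by controllability. So $p\ne0$.

**Attainment.** The correction in Algorithm 1 averages to zero, so the algorithm implements $G$. Let $Z_t$ be the $m\times m$ Gram matrix of the centered buffers, for the inner product of Appendix A. Step 2 replaces a Gram matrix $Z$ by $Q(Z)$. By (1), $\mathbb E[I-W_t]=\mathbb E[(I-W_t)^2]=(1-1/K)\Pi$. Step 4 therefore replaces $Z$ by

$$\mathcal M(Z)=\frac1KZ+\Big(1-\frac1K\Big)(I-\ell c^\top)Z(I-\ell c^\top)^\top.\tag{9}$$

Both maps preserve the semidefinite order. Since $c^\top p=1-\det P/\det Q\le1-1/K$ and $Qc=p$,

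$$\mathcal M(Q)=Q-\frac{1-1/K}{c^\top p}\,pp^\top\preceq P.$$

Starting from $Z_0=0$, induction gives $Z_t\preceq P$, and so $E_t\le q^\top Pq$. Together with the lower bound, this proves (3). □

## C PROOF OF PROPOSITION 3

We first bound the response to arbitrary inputs. Let $\mathcal T(Z)=\mathcal M(AZA^\top)$, so that $Z_t=\sum_{j<t}\mathcal T^j\mathcal M(bb^\top)$. Controllability and $\mathcal M(Z)\succeq Z/K$ give $Z_m\succ0$. Moreover, $\sum_j\mathcal T^{jm}(Z_m)\preceq P$. Thus $\mathcal T$ has spectral radius less than 1 on symmetric matrices.

The response of $\Pi x$ to any single input chosen before $W_j$ therefore decays geometrically in mean square. Write $\|u\|_T^2=\frac1{nT}\sum_{t\le T}\mathbb E\|u_t\|^2$. By Young's convolution inequality, there is a constant $c_0$ such that $\|\Pi x\|_T\le c_0\|\Pi g\|_T$ for all inputs that do not anticipate the graphs.

Now write $g_t^i=-\beta(\gamma_t^i+\epsilon_t^i)$, where $\gamma_t^i$ averages the true gradients along the local trajectory and $\epsilon_t^i$ averages the noise. For the realized graphs, linearity gives $x=x^\gamma+x^\epsilon$. The $\epsilon_t$ are martingale differences with

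$$\frac1n\mathbb E\|\Pi\epsilon_t\|^2=\nu^2\triangleq\sigma^2\frac{n-1}{n^2}\sum_i\frac1{H_i}.$$

Proposition 2 gives $\limsup_T\|\Pi x^\epsilon\|_T=\beta\nu\sqrt{\mathcal E^\star(G)}$.

Local iterates stay within $O(\beta)$ of $x_{t-1}^i$ in root mean square. By smoothness, $\|\Pi\gamma\|_T\le L\|\Pi x\|_T+O(\beta)$. Hence

$$\|\Pi x^\gamma\|_T\le c_0\beta L\|\Pi x\|_T+O(\beta^2).$$

For $c_0\beta L\le\frac12$, this gives $\|\Pi x\|_T=O(\beta)$ and then $\|\Pi x^\gamma\|_T=O(\beta^2)$, uniformly in $T$. The claim follows from the triangle inequality. □

## D PROOF OF PROPOSITION 4

A time-invariant averaging optimizer with finite staleness has the form $G(z)=F(z)/(1-z)$. Here $F$ is the generating function of a probability distribution on the nonnegative integers, and the staleness is its mean.

### D.1 Time-invariant optimizers: lower bound

Take an implementation with $\mathcal E<\varepsilon$. Define $\Lambda$ by $e^{-2\Lambda}=\tau\varepsilon$, and put $R=\frac12\ln K+2/\tau$. We bound $\Lambda$ from above, and may assume that $\Lambda>R$.

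In the associated code, the increments of $\hat X$ reproduce $Fw$ with total squared error at most $4T\varepsilon$ up to time $T$, for large $T$. Let $\sigma_1,\dots,\sigma_T$ be the singular values of the $T\times T$ Toeplitz matrix of $F$. In its left singular basis, $Fw$ has independent Gaussian coordinates with variances $\sigma_j^2$. Let $d_j$ be their mean squared reproduction errors. Lemma 1 and the scalar Gaussian rate–distortion bound give

$$T\ln K\ge\sum_j\ln^+\frac{\sigma_j^2}{d_j}\ge\sum_j\Big(\ln^+(\sigma_j^2e^{2\Lambda})-d_je^{2\Lambda}\Big).$$

The Avram–Parter theorem (Avram, 1988) states that, for a bounded symbol $F$ and continuous $\psi$,

$$\frac1T\sum_j\psi(\sigma_j)\to\frac1{2\pi}\int_{-\pi}^\pi\psi(|F(e^{i\omega})|)\,d\omega.$$

Since $|F|\le1$, the function $\lambda(\omega)=\ln^+(e^\Lambda|F(e^{i\omega})|)$ therefore satisfies

$$0\le\lambda\le\Lambda,\qquad \frac1\pi\int_0^\pi\lambda\,d\omega\le R.\tag{10}$$

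For $0<\rho<1$, Jensen's inequality and the subharmonicity of $\ln|F|$ give

$$\tau\ln\rho\le\ln F(\rho)\le-\frac1\pi\int_0^\pi\frac{1-\rho^2}{|1-\rho e^{i\omega}|^2}\,(\Lambda-\lambda)\,d\omega.$$

Divide by $\rho-1$, let $\rho\to1$ and apply Fatou's lemma:

$$\tau\ge\frac1\pi\int_0^\pi\frac{\Lambda-\lambda}{2\sin^2(\omega/2)}\,d\omega\ge\frac\Lambda\pi\cot\frac{\pi R}{2\Lambda}\ge\frac{2\Lambda^2}{\pi^2R}-\frac\Lambda\pi.$$

The second inequality holds because the weight decreases in $\omega$. Under (10), the integral is therefore smallest when $\lambda=\Lambda$ on $[0,\pi R/\Lambda]$ and $\lambda=0$ elsewhere. We obtain $2\Lambda\le\pi\sqrt{\tau\ln K}+O(1)$, and so

$$\mathcal E_{\rm inv}(\tau)=\Omega\big(\tau^{-1}e^{-\pi\sqrt{\tau\ln K}}\big).$$

### D.2 Time-invariant optimizers: upper bound

Fix $1<K_0<K$. For a large integer $h$, set

$$J=\lfloor h^{1/3}\rfloor,\qquad \alpha=\frac{2\pi J}h,\qquad \Lambda=\frac{(\pi-2\alpha)\ln K_0}{4\alpha}\asymp h^{2/3}.$$

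We construct a delay distribution whose Fourier transform is exponentially small outside $[-2\alpha,2\alpha]$. To make it nonnegative, we square a band-limited sequence.

**A nearly causal sequence.** Consider the outer function

$$\Phi(z)=\exp\Big(-\frac\Lambda{4\pi}\int_\alpha^{2\pi-\alpha}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,d\theta\Big).$$

Its boundary modulus is 1 for $|\omega|<\alpha$ and $e^{-\Lambda/2}$ almost everywhere else. For $|\omega|<\alpha$, its phase $\varphi$ satisfies

$$0\le\varphi'(\omega)=\frac\Lambda{4\pi}\Big(\cot\frac{\alpha-\omega}2+\cot\frac{\alpha+\omega}2\Big)\le\frac\Lambda{\pi\alpha}\Big(1+\frac{\omega^2}{\alpha^2-\omega^2}\Big).\tag{11}$$

Let $\delta(\omega)=\sin(h\omega/2)/(h\sin(\omega/2))$, and define real coefficients $\psi_t$ by

$$\Psi(\omega)=\Phi(e^{i\omega})\,e^{i(h-1)\omega/2}\,\delta(\omega)\,\mathbf 1_{|\omega|<\alpha}=\sum_{t\in\mathbb Z}\psi_te^{it\omega}.$$

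Since $\delta(\pm\alpha)=0$ and $|\delta'|\le h$, the function $\Psi$ is Lipschitz with constant $O(h\Lambda)$.

Without the indicator, $\Psi$ would be the boundary value of $\Phi(z)\frac1h\sum_{0\le t<h}z^t$, which has no negative Fourier coefficients. The indicator changes this function by at most $e^{-\Lambda/2}$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_{t<0}\psi_t^2\le e^{-\Lambda},\qquad \sum_{t<0}|t|\psi_t^2=O(h\Lambda e^{-\Lambda/2}).\tag{12}$$

**Its mean position.** By Parseval's identity,

$$\sum_t\psi_t^2=\frac1{2\pi}\int_{-\alpha}^\alpha\delta^2=\Omega(1/h),\qquad \sum_tt\psi_t^2=\frac1{2\pi}\int_{-\alpha}^\alpha\delta^2\Big(\varphi'+\frac{h-1}2\Big).$$

On this interval, $\omega^2\delta^2\le\pi^2h^{-2}\min\{1,h(\alpha-|\omega|)\}$. Hence

$$\int_{-\alpha}^\alpha\frac{\omega^2\delta^2}{\alpha^2-\omega^2}\,d\omega=O\Big(\frac{\ln J}{hJ}\Big)=o(1/h).$$

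Let $F$ generate the distribution proportional to $\psi_t^2$ on $t\ge0$. By (11), (12) and $h=o(\Lambda/\alpha)$, its mean is at most

$$(1+o(1))\frac\Lambda{\pi\alpha}=(1+o(1))\frac{4\Lambda^2}{\pi^2\ln K_0}.\tag{13}$$

The Fourier transform of the full sequence $(\psi_t^2)_{t\in\mathbb Z}$ vanishes for $2\alpha\le|\omega|\le\pi$. By (12), $|F(e^{i\omega})|=O(he^{-\Lambda})$ there.

**The implementation.** Let $N_0$ be the outer function, positive at 0, with boundary modulus $e^{-\Lambda}$ for $|\omega|<2\alpha$ and $\sqrt{K_0}$ elsewhere. Our choice of $\Lambda$ makes the mean of $\ln|N_0|$ zero, so $N_0(0)=1$. Fix $\rho<1$ with $4K_0/(1+\rho)^2<K$, and set

$$N(z)=\frac{1-z}{1-\rho z}N_0(z).$$

Then $K-\|N\|_2^2$ is bounded below by a positive constant. On the whole circle, $|NG|\le|N_0F|/(1-\rho)=O(he^{-\Lambda})$. Lemma 2 gives $\mathcal E^\star(G)=O(h^2e^{-2\Lambda})$.

Consecutive values of $h$ give values of $\Lambda$ whose ratio tends to 1. Thus (13) yields $\mathcal E_{\rm inv}(\tau)\le\exp(-(\pi-o(1))\sqrt{\tau\ln K_0})$. Letting $K_0\uparrow K$ completes the first claim.

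### D.3 General optimizers: upper bound

Split time into blocks of length $h$. In round $jh$, each worker adds its last $h$ displacements to a copy of its model. It gossips this copy in rounds $jh,\dots,(j+1)h-1$, and then adopts it as its model.

The delays range uniformly from $h-1$ to $2h-2$, so the staleness is $\frac32(h-1)$. Successive model errors satisfy $e_j=K^{-h}(e_{j-1}+h)$, and are therefore at most $h/(K^h-1)$. Taking $h=\lfloor2\tau/3\rfloor+1$ gives $\mathcal E_{\rm all}(\tau)=O(\tau K^{-2\tau/3})$.

### D.4 General optimizers: lower bound

Suppose that $\tau\ge5$ and $\mathcal E\le\tau^{-3}K^{-h}$ for an integer $h\ge2$. Call $t$ *good* if $E_t\le\tau^{-2}K^{-h}$. The other times have upper density at most $1/\tau$. By (5),

$$G_{t,j}\le1/\tau\qquad\text{if $t$ is good and }0\le t-j<h.\tag{14}$$

Next take a lag $u\in\{h,\dots,2h-2\}$, and pair $(j,t)=(j,j+u)$ with

$$j'=t-h+1,\qquad t'=j+2h-1.$$

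The second pair has lag $3h-2-u$, which lies in the same range. If $t$ and $t'$ are good, then (6) and (14) give

$$G_{t,j}G_{t',j'}\le G_{t,j'}G_{t',j}+\tau^{-2}\le2/\tau.$$

Both factors lie in $[0,1]$, so $(1-G_{t,j})+(1-G_{t',j'})\ge1-2/\tau$.

Put $m_T(u)=\frac1T\sum_{j\le T}(1-G_{j+u,j})$. Averaging over $j$ gives, as $T\to\infty$,

$$m_T(u)\ge1-2/\tau-o(1)\qquad(0\le u<h),$$

$$m_T(u)+m_T(3h-2-u)\ge1-4/\tau-o(1)\qquad(h\le u\le2h-2).$$

Summing over $u$, we find

$$\tau\ge\Big(1-\frac4\tau\Big)\Big(h+\frac{h-1}2\Big).$$

Hence $h\le2\tau/3+O(1)$, and $\mathcal E_{\rm all}(\tau)=\Omega(\tau^{-3}K^{-2\tau/3})$. □

## E CALCULATIONS FOR SECTION 4

Throughout, $K=2$. Except for GASLoC, each error is proportional to $\eta^2$, so we compute it at $\eta=1$.

**GASLoC.** The centered input to $G$ is $-\frac12\Pi x_{t-1}+\frac12(\Pi g_t+\xi_t)$. The second term is a martingale difference with squared norm $\frac12+\frac14E_{t-1}$. With $0<\eta\le1$ and $\theta=1-\eta/2$, the filter from this term to $\Pi x$ has squared norm

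$$\Gamma=\Big\|\frac{\eta(1+\mu-\mu z)}{1-\theta(1+\mu)z+\theta\mu z^2}\Big\|_2^2=\frac{\eta^2}{\theta^2}\Big(\frac{1+\theta\mu}{(1-\theta\mu)(1-\theta)(1+\theta+2\theta\mu)}-1\Big).$$

The resulting renewal equation gives $\mathcal E=2\Gamma/(4-\Gamma)$ if $\Gamma<4$, and $\mathcal E=\infty$ otherwise.

**Local momentum.** Take $c=\ell=(1,0)^\top$ in (9). The fixed point has

$$Z_{22}=\frac{\mu^2}{1-\mu^2},\qquad Z_{12}=\frac{\mu^2Z_{22}+\mu+\mu^2}{2-\mu},\qquad \mathcal E=2\mu Z_{12}+\mu^2Z_{22}+(1+\mu)^2.$$

**Both buffers.** Here $Z_t=Q(Z_{t-1})/2$, so $\mathcal E=\sum_{j\ge0}2^{-j-1}G_j^2$ with $G_j=(1-\mu^{j+2})/(1-\mu)$. This is also a lower bound on $\mathcal E^\star$, since the constraints in (3) imply $P\succeq Q(P)/2$.

**Optimal rule.** For $\mu=0.9$, substitution shows that the matrix with $P_{11}=8.27$, $P_{12}=1.97$ and $P_{22}=0.9$ is feasible in (3).

For $\mu=1$, write $P_{22}=1+u$. The constraints become

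$$u>0,\qquad 2(P_{12}-1)\ge u^2+5u+2,\qquad (P_{11}-1)u\ge(P_{12}-1)^2.$$

The optimum is therefore $\min_{u>0}\{1+(u^2+5u+2)^2/(4u)\}=316/27$, attained at $u=1/3$. Then $p=(10/3,1)^\top$, which gives the stated $c$ and $\ell$ after rescaling the message.
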